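# Exact Convergence Rates for Approximating Finitely Smooth Functions Using Infinitely Smooth Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the exact rate at which regression with the Gaussian kernel recovers a function with $k$ derivatives from its values at quasi-uniform points of a cube. With fill distance $h$, a fixed length-scale and the best smoothing parameter, the worst case $L_2$ error has order $(h/\log(1/h))^{k/2}$. With the best length-scale it has order $(h\log(1/h)/\log\log(1/h))^k$. Both are cases of one two-sided formula, which also covers inverse multiquadric and Gevrey kernels. We also show that no infinitely smooth kernel with a radially non-increasing Fourier transform attains the Sobolev rate $h^k$ with a preassigned smoothing parameter.**

## I. Introduction

Kernel regression is commonly run with the Gaussian (exponential quadratic) kernel, on target functions that have only a few derivatives. Young and Leith [1] point out that the deterministic convergence theory, which is mostly written for Sobolev kernels, does not describe this practice. For every kernel in $C^{2k}$ they bound the error by $C(h^k+\sqrt\lambda)\|g\|_{\mathcal K}$, where $g$ is the target, $h$ the fill distance and $\lambda$ the smoothing parameter.

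That bound is finite only when $g$ lies in the reproducing kernel Hilbert space (RKHS), and for the Gaussian this forces $g$ to be entire. The question behind their work is therefore left open. If $g$ has $k$ derivatives and no more, can a smooth kernel still achieve the rate $h^k$? If not, what does it achieve, and with which parameters?

We answer these questions with upper and lower bounds that agree up to constants, logarithms included. They hold in every dimension and for every quasi-uniform subset of a cube. A fixed analytic kernel loses half of the order of convergence. Shrinking the length-scale recovers the full power of $h$, but a factor $(\log(1/h)/\log\log(1/h))^k$ always remains. The lower bounds hold even if $\lambda$ is chosen with full knowledge of the target, and the upper bounds are attained by a rule that uses only the data.

## II. Related Work

For targets inside the RKHS of an analytic kernel, exponential rates are classical [2]–[4]. For targets outside the RKHS of a Sobolev kernel, Narcowich, Ward and Wendland [5] obtain the rate $h^k$ at quasi-uniform points, and [6] extends this to Gaussian process means. We take from [5] the idea of comparing with a band-limited approximant.

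On the infinite grid $h\mathbb Z^n$, interpolation with a fixed Gaussian also has the rate $h^k$ [7], so the losses we find come from the boundary. The saturation error of narrow Gaussians is studied in [8], and it suggests a length-scale of order $h\sqrt{\log(1/h)}$. Adcock, Huybrechs and Piret [9] analyse Gaussian least squares on an interval with centers outside it, in terms of stability constants whose control they leave open. Wenzel and Santin [10] study the optimal length-scale for finitely smooth kernels. Statistical rates for Gaussian kernels and finitely smooth targets appear in [11]–[13]. Those concern random noisy samples, and are limited by the noise. Other drawbacks of analytic kernels are discussed in [14].

The mechanism behind our lower bound is the growth of polynomials between equispaced points, quantified by Coppersmith and Rivlin [15]. It underlies the trade-off between accuracy and conditioning for analytic targets in [16], [17]. Closest to us is the work of Adcock and Shadrin [18] on univariate polynomial frames, whose oversampling condition is the analogue of $\tau\le c$ below.

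The exact rate lies beyond that stable regime. To reach it we use a version of the quasi-optimality rule of Tikhonov and Glasko [19], with a localisation argument in the spirit of the Nevai condition for orthogonal polynomials [20].

## III. Outline of Result

Let $\mathcal X=[0,1]^n$ and let $k>n/2$ be an integer. The sample points $X=\{x_1,\dots,x_N\}\subset\mathcal X$ have fill distance $h=\sup_{x\in\mathcal X}\min_i|x-x_i|$. They are quasi-uniform, meaning that $|x_i-x_j|\ge\gamma h$ for $i\ne j$, with $\gamma>0$ fixed. The kernel has length-scale $\ell$, and its Fourier transform decays exponentially in $|\xi|^a$. The Gaussian has $a=2$.

Write $S_\lambda g$ for the regression solution and $H^k=W_2^k(\mathcal X)$, and define

$$\mathcal E(X,\ell)=\sup_{\|g\|_{H^k}\le1}\ \inf_{\lambda\ge0}\ \|g-S_\lambda g\|_{L_2(\mathcal X)}.$$

The infimum is inside the supremum, so a lower bound on $\mathcal E$ applies to every rule for choosing $\lambda$. Put

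$$\Lambda=\log\frac{\min(\ell,1)}h,\qquad \rho=\min\Big\{\Big(\frac{h\ell^a}\Lambda\Big)^{\frac1{1+a}},\Big(\frac h\Lambda\Big)^{\frac12}\Big\},\qquad \ell_*=\frac{h\log^{1+1/a}(1/h)}{\log\log(1/h)}.\tag{1}$$

Our main result, Theorem 4 in Section IX, is that $\mathcal E(X,\ell)\asymp\rho^k$ uniformly for $\ell\ge A\ell_*$, where $A$ is a constant, and that no smaller $\ell$ gives a better order. For the Gaussian this reads as follows.

| Length-scale | Order of $\mathcal E$ |
|---|---|
| fixed | $(h/\log(1/h))^{k/2}$ |
| $h^\beta$ with $1/4<\beta<1$ | $(h^{1+2\beta}/\log(1/h))^{k/3}$ |
| $Ah\log^{3/2}(1/h)/\log\log(1/h)$ (optimal) | $(h\log(1/h)/\log\log(1/h))^k$ |

The following picture guides the proof. Each $\lambda$ makes the regression behave like least squares with piecewise polynomials of some degree $q$. These resolve frequencies up to some $m$ in the interior, and up to $qm$ at the boundary. The approximation error is $m^{-k}$, while data near the boundary can be amplified exponentially in $\tau=hqm$. The balance occurs at $\tau\asymp\log q$.

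## IV. Reproducing Kernel Hilbert Spaces

We write $\|f\|$ for the norm of $L_2(\mathcal X)$ and $\|f\|_r$ for that of $L_r(\mathbb R^n)$. We also use

$$|f|_{j,I}^2=\sum_{|\alpha|=j}\|D^\alpha f\|_{L_2(I)}^2,\qquad |f|_j=|f|_{j,\mathcal X},\qquad \|f\|_Y^2=h^n\sum_{x\in Y}f(x)^2\quad(Y\subseteq X).$$

The set of points of $\mathcal X$ within distance $D$ of its boundary is $B(D)$. For $r\in\{2,\infty\}$, the space $PW_r(s)$ consists of the real functions in $L_r(\mathbb R^n)$ whose Fourier transform is supported in $|\xi|\le s$.

Let $\Phi$ be real and even, and suppose that for some $a,\kappa>0$

$$\hat\Phi(\xi)=e^{-2\omega(\xi)},\qquad \omega(\xi)=\kappa|\xi|^a+O(\log(2+|\xi|))\quad\text{on }\mathbb R^n.\tag{2}$$

This covers the Gaussian, the inverse multiquadrics $(1+|x|^2)^{-\beta}$ with $\beta>n/2$ (where $a=1$), and Gevrey kernels (where $a<1$). The kernel $\mathcal K(x,y)=\ell^{-n}\Phi((x-y)/\ell)$ has an RKHS $\mathcal H_{\mathcal K}$ with norm

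$$\|f\|_{\mathcal K}^2=(2\pi)^{-n}\int|\hat f(\xi)|^2\,\hat\Phi(\ell\xi)^{-1}d\xi.$$

For $\lambda>0$, the function $S_\lambda g$ minimises $\|g-f\|_X^2+\lambda\|f\|_{\mathcal K}^2$, and $S_0g$ is the minimum norm interpolant. The factors $h^n$ and $\ell^{-n}$ only rescale the parameter $\lambda$ of [1].

Constants $c,C>0$ may change from line to line. They depend on $n,k,\gamma,\Phi$, and never on $X$ or $\ell$. We assume throughout that $h$ is smaller than a constant of this kind.

The residual $r_\lambda=g-S_\lambda g$ satisfies the normal equation

$$\langle r_\lambda,v\rangle_X=\lambda\langle S_\lambda g,v\rangle_{\mathcal K},\qquad v\in\mathcal H_{\mathcal K}.\tag{3}$$

Choose a basis $\varphi_j$ of the span of the $\mathcal K(\cdot,x_i)$ that is orthonormal for $\langle\cdot,\cdot\rangle_X$ and orthogonal in $\mathcal H_{\mathcal K}$. Then $S_\lambda g=\sum_j\langle g,\varphi_j\rangle_X\varphi_j/(1+\lambda\|\varphi_j\|_{\mathcal K}^2)$. Each coefficient of the residual keeps its sign and grows in modulus with $\lambda$, so

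$$\|r_\lambda-r_{\lambda'}\|_X^2\le\|r_\lambda\|_X^2-\|r_{\lambda'}\|_X^2,\qquad \lambda'\le\lambda.\tag{4}$$

If $g\in\mathcal H_{\mathcal K}$, then (4) also holds in the norm $\|\cdot\|_{\mathcal K}$, and

$$\|r_\lambda\|_{\mathcal K}\le\|g\|_{\mathcal K},\qquad \|r_\lambda\|_X\le\sqrt\lambda\,\|g\|_{\mathcal K}.\tag{5}$$

To any pair of positive numbers $(q,b)$ we attach

$$m=\max(b,q),\qquad t=q\log(em/b)\ge q,\qquad \tau=hqm.\tag{6}$$

**Definition 1.** Fix $C_*\ge1$. A pair $(q,b)$, with $q\ge k$ an integer, is a *level* of $\mathcal K$ if

1) $|f|_{q,\mathbb R^n}\le(C_*b)^q\|f\|_{\mathcal K}$ for all $f\in\mathcal H_{\mathcal K}$, and
2) $\|f\|_{\mathcal K}\le C_*e^{q/8}\|f\|_2$ for all $f\in PW_2(b/C_*)$.

Under (2), and for $C_*$ large, $(q,b_q)$ with $b_q=q^{1/a}/\ell$ is a level for every integer $q\ge k$. Indeed, $\sup_\xi|\xi|^qe^{-\omega(\xi)}\le(Cq^{1/a})^q$ and $\omega(\xi)\le C+2\kappa|\xi|^a$. We call this pair "level $q$", and we write $m_q,t_q,\tau_q$ for the quantities (6), also when $q$ is not an integer.

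Let $a_-=\min(1,1/a)$ and $a_+=\max(1,1/a)$. Since $t_q=q(1+\log^+(\ell q^{1-1/a}))$, we have for $s\ge1$

$$s^{a_-}m_q\le m_{sq}\le s^{a_+}m_q,\qquad cs^{1/2}t_q\le t_{sq}\le Cs^2t_q,\qquad s\tau_q\le\tau_{sq}\le s^{1+a_+}\tau_q.\tag{7}$$

For $\ell>h$, define $Q$ by $\tau_Q=\Lambda$. Thus $Q=\min\{(\ell\Lambda/h)^{a/(1+a)},(\Lambda/h)^{1/2}\}$. If $\ell\ge s\ell_*$ for a fixed $s>0$, and $h$ is small, then $\Lambda\ge\log\log(1/h)$ and

$$\rho=\frac1{m_Q}=\frac{hQ}\Lambda,\qquad Q\ge s^{a/(1+a)}\log(1/h),\qquad \log Q\asymp\Lambda.\tag{8}$$

The constants in the last relation depend only on $a$.

## V. Bounds in Terms of Fill Distance

As in [1], we bound a function by its values on $X$ and its derivatives of high order. We need the sharp dependence on that order, and we start from a known norming result.

**Lemma 1.** *There is $C_0=C_0(n)$ such that, for every cube $I\subseteq\mathcal X$ of side at least $C_0jh$ and every polynomial $p$ of degree less than $j$, we have $\max_I|p|\le C_0^j\max_{X\cap I}|p|$.*

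*Proof.* This is Lemma 1 of [3], since each subcube of side at least $2h$ contains a point of $X$. □

Let $I$ be a cube of side $L$ and let $j\ge k$. Average over $y\in I$ the Taylor polynomial of $f$ at $y$ of degree $j-1$, and call the result $p$. Then $f(x)-p(x)$ is the average of

$$j\sum_{|\alpha|=j}\frac{(x-y)^\alpha}{\alpha!}\int_0^1s^{j-1}D^\alpha f(x+s(y-x))\,ds.$$

For $x\in I$, the average of $|D^\alpha f(x+s(y-x))|$ is at most $(sL)^{-n/2}|f|_{j,I}$. Also $\sum_{|\alpha|=j}1/\alpha!=n^j/j!$. Hence

$$\max_I|f-p|\le(CL/j)^jL^{-n/2}|f|_{j,I}.\tag{9}$$

**Lemma 2.** *If $j\ge k$ and $I\subseteq\mathcal X$ is a cube of side at least $C_0jh$, then $\|f\|_{L_2(I)}\le C^j(\|f\|_{X\cap I}+h^j|f|_{j,I})$.*

*Proof.* Tile $I$ by cubes $I'$ of side $L\in[C_0jh,2C_0jh]$. On each of them Lemma 1 gives

$$\max_{I'}|f|\le C_0^j\max_{X\cap I'}|f|+(1+C_0^j)\max_{I'}|f-p|.$$

Multiply by $L^{n/2}$, use (9) and $(L/h)^{n/2}\le C^j$, and sum the squares. □

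In the other direction, apply the Sobolev inequality on a cube of side $\delta\le h$ containing each sample point. These cubes have bounded overlap, so for fixed $j>|\alpha|+n/2$

$$\delta^{n+2|\alpha|}\sum_iD^\alpha f(x_i)^2\le C(\|f\|^2+\delta^{2j}|f|_j^2).\tag{10}$$

In particular $\|f\|_X\le C(\|f\|+h^k|f|_k)$. For a sum over part of $X$, only the corresponding cubes enter on the right.

**Lemma 3.** *If $p$ is a univariate polynomial of degree less than $q$, then*

$$\int_{-1}^1|p^{(j)}|^2\le\frac{q^{4j}}{j!^2}\int_{-1}^1p^2,\qquad \int_{-1}^1(1-x^2)^j|p^{(j)}|^2\le q^{2j}\int_{-1}^1p^2.$$

*Proof.* Let $j\ge1$, and expand $p$ in the Legendre polynomials $P_l$, $l<q$. The $P_l^{(j)}$ are orthogonal for the weight $(1-x^2)^j$, with squared norms $\frac{(l+j)!}{(l-j)!}\int P_l^2$. Since $\frac{(l+j)!}{(l-j)!}\le q^{2j}$, the second inequality follows.

We also have $|P_l^{(i)}(\pm1)|\le(q^2/2)^i/i!$. Integrating by parts $j$ times and using $\int P_lP_l^{(2j)}=0$ gives

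$$\int|P_l^{(j)}|^2\le2\sum_{i=0}^{j-1}\frac{(q^2/2)^{2j-1}}{(j-1-i)!\,(j+i)!}=\frac{q^{4j-2}}{(2j-1)!}.$$

The first inequality now follows from Cauchy–Schwarz, because $\sum_{l<q}(l+\frac12)=q^2/2$ and $(2j-1)!\ge j!^2$. □

We can now prove the sampling inequality used in the rest of the paper. Its third part says that any instability is confined to a thin boundary layer.

**Theorem 1.** *There is $c_0>0$ such that the following holds. Let $k\le q\le M\le c_0/h$ with $q$ an integer, let $f\in H^q$, and put $R=M^{-q}|f|_q$.*

1) *The $L_2(\mathcal X)$ distance from $f$ to $V$ is at most $R$, for a space $V$ of dimension at most $CM^n$ that does not depend on $f$.*
2) *$\|f\|\le Ce^{ChqM}(\|f\|_X+R)$ and $\|f\|_X\le Ce^{ChqM}(\|f\|+R)$.*
3) *$\|f\|\le C(\|f\|_X+\|f\|_{L_2(B(Ch^2qM))}+R)$.*

*Proof.* Choose $L\asymp q/M$ with $1/L$ an integer. By (9) we can take the implied constants so small that each cube $I\subseteq\mathcal X$ of side $L$ carries a polynomial $p$ of degree less than $q$ with

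$$\|f-p\|_{L_2(I)}\le M^{-q}|f|_{q,I},\qquad \|f-p\|_{X\cap I}\le CM^{-q}|f|_{q,I}.$$

Tiling $\mathcal X$ by such cubes proves part 1, with $V$ the piecewise polynomials. It also reduces part 2 to a comparison of $\|p\|_{L_2(I)}$ with $\|p\|_{X\cap I}$.

Put $\sigma=q^2h/L\asymp hqM$. Lemma 3, applied in each variable, gives

$$h^j|p|_{j,I}\le(C\sigma/j)^j\|p\|_{L_2(I)}.$$

Apply Lemma 2 to $p$ with $j=k+\lceil C'\sigma\rceil$, where $C'$ is so large that the derivative term is at most half of the left side. This is allowed for $c_0$ small, since $jh/L\le ChM$. We obtain $\|p\|_{L_2(I)}\le Ce^{C\sigma}\|p\|_{X\cap I}$. Conversely, (10) gives $\|p\|_{X\cap I}\le C(1+\sigma^k)\|p\|_{L_2(I)}$. This proves part 2.

For part 3 let $D=C''h^2qM$, which is at most $L/4$ if $c_0$ is small in terms of $C''$. Let $I_D$ be the cube concentric with $I$ of side $L-2D$. The second inequality of Lemma 3 gives

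$$h^k|p|_{k,I_D}\le C\Big(\frac{h^2q^2}{DL}\Big)^{k/2}\|p\|_{L_2(I)}\le C(C'')^{-k/2}\|p\|_{L_2(I)}.$$

Apply Lemma 2 on $I_D$ with $j=k$, and sum the squares over the cubes $I\subseteq\mathcal X$ with vertices in $(L/2)\mathbb Z^n$. These have bounded overlap, and the $I_D$ cover $\mathcal X\setminus B(D)$. Thus

$$\|f\|_{L_2(\mathcal X\setminus B(D))}\le C(\|f\|_X+R)+C(C'')^{-k/2}\|f\|.$$

For $C''$ large the last term is at most $\|f\|/2$, and part 3 follows. □

At a level $(q,b)$ we always use Theorem 1 with $M=2eC_*m$. Then $\dim V\le Cm^n$, the layer in part 3 is $B(Ch\tau)$, the exponential factor has the form $e^{C_1\tau}$ with $C_1\ge1$, and

$$R\le2^{-q}e^{-t}\|f\|_{\mathcal K}.\tag{11}$$

We call the level *admissible* if $hm\le c_1$. Here $c_1$ is so small that $M\le c_0/h$ and $C_1\tau\le t/4$.

## VI. Band-Limited Functions

We next construct functions whose RKHS norm is well below $e^t$. When $b<q$, this requires trading frequency for size outside $\mathcal X$. We write $\operatorname{sinc}z=\sin z/z$.

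**Lemma 4.** *Let $A,q\ge1$, $b>0$ and $r\in\{2,\infty\}$, with $m,t$ as in (6). There is a linear map $F\mapsto F^\flat$ from $PW_r(Am)$ to $PW_r(Cb)$ such that*

$$\|F^\flat\|_r\le e^{Ct}\|F\|_r,\qquad \|F-F^\flat\|_{C^k(\mathcal X)}\le e^{-Am}\|F\|_r,$$

*where $C=C(A,n,k)$.*

*Proof.* If $b=m$ take the identity. Otherwise $m=q$. Put $\eta=b/(16\sqrt n\,m)$ and $d=\lceil A'm\rceil$, with $A'$ to be chosen, and let $\psi(z)=\prod_j\operatorname{sinc}^{d+1}(\eta z_j)$. On the polydisc of radius 8 about the origin, both $|\psi|$ and $1/|\psi|$ are at most $e^{(d+1)/4}$. There we also have $|F|\le e^{Cm}\|F\|_r$, with $C$ independent of $A'$.

Let $T$ be the Taylor polynomial of $F/\psi$ of degree $d-1$, and set $F^\flat=\psi T$. Cauchy's estimate for the homogeneous parts of $F/\psi$ gives

$$|F-F^\flat|\le C4^{-d}e^{d/2}e^{Cm}\|F\|_r$$

on the polydisc of radius 2. For $A'$ large, Cauchy's estimate for derivatives then gives the second claim.

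On $\mathbb R^n$ we have $|T(x)|\le e^{Cd}\max(1,|x|_\infty)^d\|F\|_r$, and therefore

$$|F^\flat(x)|\le e^{Cd}\eta^{-d}\|F\|_r\prod_j\min(1,|\eta x_j|^{-1}).$$

This gives the first claim. The spectrum of $F^\flat$ lies in that of $\psi$, on which $|\xi_j|\le(d+1)\eta\le Cb$. □

Replacing $(q,b)$ by $(\epsilon q,\epsilon b)$ replaces $m,t,\tau$ by $\epsilon m,\epsilon t,\epsilon^2\tau$. We use this to make the constants in Lemma 4 harmless.

**Lemma 5.** *At a level with $q\ge C$, every $g$ with $\|g\|_{H^k}\le1$ has an approximant $f\in\mathcal H_{\mathcal K}$ with*

$$\|g-f\|\le Cm^{-k},\qquad \|f\|_{H^k}\le C,\qquad \|f\|_{\mathcal K}\le Ce^{t/4}.$$

*Proof.* Extend $g$ boundedly to $H^k(\mathbb R^n)$. Obtain $F\in PW_2(\epsilon m)$ by multiplying $\hat g$ by a smooth even cutoff equal to 1 on $|\xi|\le\epsilon m/2$. Then $\|g-F\|_2\le C(\epsilon m)^{-k}$, and $F$ is bounded in $H^k(\mathbb R^n)$.

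Let $f=F^\flat$, using the pair $(\epsilon q,\epsilon b)$ and $A=1$. For a small fixed $\epsilon$ we have $f\in PW_2(b/C_*)$ and $\|f\|_2\le Ce^{t/8}$, so Definition 1 gives the last bound. □

To localise at the boundary we use, for $q\ge1$, the squared Fourier transform of a Kaiser–Bessel window,

$$\phi_{m,q}(x)=\operatorname{sinc}^2\sqrt{mx(mx+q)}.$$

It is entire of exponential type $2m$, and on the real line the radicand is at least $-q^2/4$. With $\delta=1/(mq)$ we have

$$\begin{aligned}&0\le\phi_{m,q}\le e^q&&\text{on }\mathbb R,\\ &\phi_{m,q}(x)\le\min(1,\delta/|x|)&&\text{for }x\notin(-2q/m,0),\\ &\phi_{m,q}\ge1/2&&\text{on }[0,\delta/2].\end{aligned}\tag{12}$$

Powers of this function give many functions that are large near a corner and almost invisible on $X$.

**Lemma 6.** *If the pair $(q,b)$ has $hm\le1$ and $\tau\ge C$, there is a space $W\subset PW_2(Cb)$ of dimension at least $c\tau$ on which*

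$$\|u\|_X\le e^{-c\tau}\|u\|,\qquad \|u\|_2\le e^{Ct}\|u\|.$$

*Proof.* Let $d=\lfloor\sigma\tau\rfloor$, with $\sigma\le1/2$ to be chosen. Then $d\le q/2$, and $\delta:=d^2/(mq)\le\sigma dh\le1$.

Put $r=\beta dh$. By separation, for a small constant $\beta$ and large $d$, the number of points of $X$ in $[0,r]^n$ is at most half the dimension of the polynomials of degree at most $d$. Those $p$ that vanish at all of these points therefore form a space of dimension at least $d/2$. For such $p$ set

$$u(x)=p(x)\prod_{j=1}^n\phi_{m/d,q/d}(x_j)^{2d}.$$

Normalise $\max|p|=1$ on $[0,\delta/2]^n$. Chebyshev's inequality on lines through the center of this cube gives $|p(x)|\le C^d\max(1,|x|_\infty/\delta)^d$ on $\mathbb R^n$. Nikolskii's inequality on the same cube, with (12), gives $\|u\|\ge C^{-d}\delta^{n/2}$.

At a sample point outside $[0,r]^n$ we have $|u(x)|\le C^d(\delta/|x|_\infty)^d$. Summing over dyadic shells gives $\|u\|_X\le C^dr^{n/2}(\delta/r)^d$. These constants do not depend on $\sigma$, and $\delta/r\le\sigma/\beta$. For $\sigma$ small it follows that

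$$\|u\|_X\le C^d(\delta/r)^{d-n/2}\|u\|\le e^{-2d}\|u\|.$$

Next consider the univariate factor $\max(1,|x|/\delta)^d\phi_{m/d,q/d}(x)^{2d}$. Outside $(-2q/m,0)$ it is at most $\min(1,\delta/|x|)^d$. On that interval, whose length is $2\delta q^2/d^2$, it is at most $(2q^2/d^2)^de^{2q}\le e^{Cq}$. Hence

$$\|u\|_2\le e^{Cq}\delta^{n/2}\le e^{C'q}\|u\|,$$

and $u\in PW_2(4\sqrt n\,m)$ by the Paley–Wiener theorem.

Apply Lemma 4 with $A=\max(4\sqrt n,C'+1)$. Then $|u-u^\flat|\le e^{-q}\|u\|\le e^{-2d}\|u\|$ on $\mathcal X$. In particular $u\mapsto u^\flat$ is injective, and its image is the required space. □

Once $\lambda$ is small, the regression reconstructs these functions from their tiny values on $X$.

**Theorem 2.** *There is $c_2>0$ such that, at any admissible level with $\tau\ge C$, some space $W\subset\mathcal H_{\mathcal K}$ of band-limited functions has dimension at least $c_2\tau$ and satisfies*

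$$\|u\|_X+\|u-S_\lambda u\|\le e^{-2c_2\tau}\|u\|\qquad\text{for all }u\in W,\ 0\le\lambda\le e^{-2t}.$$

*Proof.* Apply Lemma 6 to $(\epsilon q,\epsilon b)$. For a small fixed $\epsilon$, Definition 1 gives $\|u\|_{\mathcal K}\le Ce^{t/4}\|u\|$ on $W$. By Theorem 1(2), (5) and (11),

$$\|u-S_\lambda u\|\le Ce^{t/4}(\sqrt\lambda+e^{-t})\|u\|_{\mathcal K}\le Ce^{-t/2}\|u\|.$$

Since $\tau\le t$, the claim holds for $c_2$ small. □

## VII. Upper Bound on Convergence Rate

If $\tau$ is bounded, Theorem 1 and Lemma 5 lead directly to an error of order $m^{-k}$ (see Section X-B). To reach $\tau\asymp\log q$ we must show that the residual is smaller than this, by a power of $q$, in the unstable boundary layer. This happens wherever the fit changes slowly with $\lambda$.

**Theorem 3.** *There are constants $A,\epsilon,\theta>0$ such that the following holds for $\ell\ge A\ell_*$. Put*

$$q=\lceil\epsilon Q\rceil,\qquad J=\lceil q^\theta\rceil,\qquad \lambda_i=\exp(-2t_q(1+i/J))\quad(0\le i\le J).$$

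*Given $g\in H^k$, let $j<J$ minimise $\|S_{\lambda_j}g-S_{\lambda_{j+1}}g\|_X$. Then*

$$\|g-S_{\lambda_j}g\|\le C\rho^k\|g\|_{H^k}.$$

*Proof.* Assume $\|g\|_{H^k}=1$. Write $m=m_q$, $t=t_q$, $T=t/J$ and $r_i=g-S_{\lambda_i}g$. Set $\eta=1/(2+2a_+)$ and $\theta=\eta a_-/4\le1/16$.

By (7) there is a constant integer $A'$ such that $\bar q=A'q$ has $t_{\bar q}\ge4t$. By (7) and (8) we may choose $\epsilon$ small, and then $A$ large, so that

$$C_1\tau_{\bar q}\le\tfrac\theta4\log q,\qquad q\ge2k\log(1/h).\tag{13}$$

Then $hm\le hm_{\bar q}\le(\log q)/q$, so level $\bar q$ is admissible. Also $m\asymp1/\rho$.

*Step 1: splitting the residual.* Take $f$ from Lemma 5 at level $q$. By (10) and (13), $\|g-f\|_X^2+\lambda_0\|f\|_{\mathcal K}^2\le Cm^{-2k}$. Minimality of $S_{\lambda_i}g$, and then (4) summed over consecutive indices, give

$$\|r_i\|_X+\sqrt{\lambda_i}\|S_{\lambda_i}g\|_{\mathcal K}\le Cm^{-k}\ \ (0\le i\le J),\qquad \|r_j-r_{j+1}\|_X\le CJ^{-1/2}m^{-k}.\tag{14}$$

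The function $f-S_{\lambda_j}g$ has RKHS norm at most $Cm^{-k}\lambda_j^{-1/2}\le Cm^{-k}e^{2t}$. Split it as $v+v'$, where $v$ contains the frequencies with $\kappa|\ell\xi|^a\le6t$. By (2) and $h\le\ell$,

$$\|v'\|+h^k|v'|_k\le Ce^{-3t}\|v'\|_{\mathcal K}\le Ce^{-t}m^{-k}.$$

Thus $r_j=v+w$ with $w=g-f+v'$, and $\|w\|$, $\|w\|_X$ and $\|v\|_X$ are all at most $Cm^{-k}$. It remains to prove that $\|v\|\le Cm^{-k}$.

Let $D=q^{-1/4}/m$, so that $D\ge h$. Interpolating between the bounds of Lemma 5 gives $|g-f|_1\le Cm^{1-k}$. The inequality $\max y^2\le C\int_0^1(my^2+m^{-1}y'^2)$, on lines normal to each face, then gives $\|g-f\|_{L_2(B(2D))}\le C(Dm)^{1/2}m^{-k}$. By (10),

$$\|w\|_{X\cap B(D)}\le Cq^{-1/8}m^{-k}.\tag{15}$$

*Step 2: a cutoff.* Let $q'=q^{1-\eta}$ and $m'=m_{q'}$, so that $q'm'\ge q^{1/2}m$ by (7). Define

$$\chi_0(x)=\sum_{i=1}^n\big(\phi_{m',q'}(x_i)+\phi_{m',q'}(1-x_i)\big),\qquad \chi=\chi_0^\flat+e^{-q'},$$

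using Lemma 4 for the pair $(q',b_{q'})$ with $r=\infty$ and $A=3$. On $\mathcal X$ we have $\chi_0\le\chi\le\chi_0+2e^{-q'}$. By (12), therefore, $0\le\chi\le C$ on $\mathcal X$, and $\chi\le Cq^{-1/4}$ on $\mathcal X\setminus B(D)$.

Moreover $\chi\ge1/2$ on the layer $B(Ch\tau_{\bar q})$ of Theorem 1(3). This holds because $h\tau_{\bar q}q'm'\le\tau_{\bar q}^2q^{-\eta}$, which is small by (13).

We claim that

$$\|\chi v\|_{\mathcal K}\le e^{T/2}\|v\|_{\mathcal K}.\tag{16}$$

We know that $\chi\in PW_\infty(Cb_{q'})$ and $\|\chi\|_\infty\le e^{Ct_{q'}}\le\exp(Ctq^{-\eta/2})$. Split $v$ into pieces whose spectra lie in spherical shells of width $b_{q'}$. Multiplication by $\chi$ widens each shell by $Cb_{q'}$, and the widened shells have bounded overlap.

On each widened shell, $|\ell\xi|\le Ct^{1/a}$ and $|\ell\xi|$ varies by at most $Cq'^{1/a}$. By (2), $\omega(\ell\xi)$ varies there by at most

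$$Ct(q'/t)^{a_-}+C\log t\le Ctq^{-2\theta}.$$

Plancherel's theorem on each piece gives $\|\chi v\|_{\mathcal K}\le\exp(Ctq^{-2\theta})\|v\|_{\mathcal K}$. Since $T\ge tq^{-\theta}/2$, this proves (16).

*Step 3: testing the normal equation.* We have

$$\langle\chi v,v\rangle_X=\langle\chi v,r_j-r_{j+1}\rangle_X+\langle\chi v,r_{j+1}\rangle_X-\langle v,\chi w\rangle_X.$$

In modulus, the first term is at most $Cq^{-\theta/2}m^{-2k}$ by (14). The third is at most $Cq^{-1/8}m^{-2k}$, by (15) and the decay of $\chi$. By (3), (14) and (16), the second is at most

$$Cm^{-k}\sqrt{\lambda_{j+1}}\,e^{T/2}\|v\|_{\mathcal K}\le Cm^{-2k}e^{T/2}\sqrt{\lambda_{j+1}/\lambda_j}=Ce^{-T/2}m^{-2k}.$$

Since $\chi^2\le C\chi$ on $X$, it follows that $\|\chi v\|_X\le Cq^{-\theta/4}m^{-k}$.

Apply Theorem 1(2) at level $\bar q$ to $\chi v$. By (11), (13) and (16),

$$\|\chi v\|\le Cq^{\theta/4}\big(q^{-\theta/4}+e^{-4t}e^{T/2}e^{2t}\big)m^{-k}\le Cm^{-k}.$$

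This bounds $v$ in $L_2$ on the layer $B(Ch\tau_{\bar q})$. Theorem 1(3) at level $\bar q$ now gives $\|v\|\le Cm^{-k}$. □

## VIII. Lower Bounds on Convergence Rate

We need a single target on which every $\lambda$ fails. Large values fail because they do not resolve frequency $m$.

**Lemma 7.** *There is $c_3>0$ such that each admissible level with $q\ge C$ has a function $g_*\in C_c^\infty((0,1)^n)$, with $\|g_*\|_{C^k}\le1$, for which the following holds. If $\|g\|_{H^k}\le q$ and $\|g-g_*\|\le c_3m^{-k}$, then*

$$\|g-S_\lambda g\|\ge c_3m^{-k}\qquad\text{for all }\lambda\ge e^{-2t}.$$

*Proof.* Take $V$ from Theorem 1. Divide $\mathcal X$ into $\asymp m^n$ equal cubes, at least $2\dim V$ in number. Place in each a translate of one smooth bump of height $\asymp m^{-k}$, and add the bumps with independent random signs. In expectation, the projection onto $V$ carries at most half of the squared norm. So some signed sum $g_*$ has distance at least $3c_3m^{-k}$ from $V$.

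For $g$ as stated, (10) gives $\|g\|_X\le Cqm^{-k}$. Comparison with the zero function gives $\|S_\lambda g\|_{\mathcal K}\le e^t\|g\|_X$. By (11), $S_\lambda g$ lies within $Cq2^{-q}m^{-k}\le c_3m^{-k}$ of $V$, and the claim follows. □

Small values fail because of Theorem 2. The difficulty is that the error from the rest of the target might cancel the amplified term for some $\lambda$. We exclude this by counting.

**Lemma 8.** *Let $G\ge1$, and let $h$ be small in terms of $G$. Suppose that level $q$ is admissible, that*

$$G^{-1}\log(1/h)\le q\le h^{-2/3},\qquad \tau_q\ge\log\log(1/h),$$

*and that $\|g_0\|_{\mathcal K}\le e^{Gt_q}$. Then there is $g_1$ with $\|g_1\|_{H^k}\le C$ and $\|g_1\|+\|g_1\|_X\le Ch^k$ such that $g=g_0+g_1$ satisfies*

$$\|g-S_\lambda g\|\ge h^ke^{c_2\tau_q}\qquad\text{for all }\lambda\le e^{-2t_q}.$$

*Proof.* Write $\tau=\tau_q$ and $E=h^ke^{c_2\tau}$, and let $C_G$ denote constants that also depend on $G$. Give the space $W$ of Theorem 2 the norm $\|\cdot\|$. By comparing volumes, its ball of radius $h^ke^{2c_2\tau}$ contains a $5E$-separated set $U$ with

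$$|U|\ge(e^{c_2\tau}/5)^{c_2\tau}\ge e^{c\tau^2}.$$

Each $u\in U$ has $\|u\|_X\le h^k$, and $\|u-S_\lambda u\|\le h^k$ for all $\lambda\le e^{-2t_q}$. Interpolate $u$ on $X$ by a sum $\tilde u$ of smooth bumps of radius $\gamma h/2$. Then $\|\tilde u\|\le Ch^k$, $\|\tilde u\|_{H^k}\le C$ and $S_\lambda\tilde u=S_\lambda u$.

Suppose that no $\tilde u$ can serve as $g_1$. Then each $u\in U$ has a parameter $\lambda_u\le e^{-2t_q}$ for which $r^u=g_0-S_{\lambda_u}g_0$ satisfies

$$\|r^u-u\|\le E+Ch^k\le2E.$$

The functions $r^u$ are therefore $E$-separated, and $\|r^u\|\le3h^ke^{2c_2\tau}$.

We next find an admissible level $\bar q\in[q,C_Gq]$ with

$$e^{-t_{\bar q}}\|g_0\|_{\mathcal K}\le h^ke^{C_G\tau}.\tag{17}$$

By hypothesis $\|g_0\|_{\mathcal K}\le h^ke^{G(1+k)t_q}$. By (7) there is an integer $A'=A'(G)$ with $t_{A'q}\ge G(1+k)t_q$. If level $A'q$ is admissible, we take $\bar q=A'q$. Otherwise $hm_q\ge1/C_G$, so $m_q>q$ and $t_q=q\le C_G\tau$, and we take $\bar q=q$.

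Let $\mathcal N(f)^2=\|f\|_X^2+e^{-2t_{\bar q}}\|f\|_{\mathcal K}^2$. List the $r^u$ as $r^1,r^2,\dots$ in order of decreasing $\lambda_u$. Inequality (4) holds for the norm $\mathcal N$, so Theorem 1(2) gives

$$(|U|-1)E^2\le\sum_i\|r^i-r^{i+1}\|^2\le e^{C_G\tau}\sum_i\mathcal N(r^i-r^{i+1})^2\le e^{C_G\tau}\mathcal N(r^1)^2.$$

The other half of Theorem 1(2), with (5) and (17), gives $\mathcal N(r^1)\le h^ke^{C_G\tau}$. Hence $|U|\le e^{C_G\tau}$. This contradicts $|U|\ge e^{c\tau^2}$ when $h$ is small. □

For very short length-scales the obstruction is different: even a fixed smooth target needs a polynomially small $\lambda$ and a sufficiently wide kernel.

**Lemma 9.** *Fix a real Schwartz function $g_0\ne0$ with compact spectrum. There is $c_4>0$ such that, if $\|g-g_0\|$, $\|g-g_0\|_X$ and $\|g-S_\lambda g\|$ are all at most $h^{1/2}$, then*

$$(\ell/h)^a\ge c_4\log(1/h)\qquad\text{and}\qquad\lambda\le h^{1/5}.$$

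*Proof.* Write $f=S_\lambda g=\sum_iy_i\mathcal K(\cdot,x_i)$. Then $\hat f(\xi)=\hat\Phi(\ell\xi)Z(\xi)$ with $Z(\xi)=\sum_iy_ie^{-\mathrm ix_i\cdot\xi}$. Put $\eta=\min(h,\ell)$ and $\nu^2=\eta^{-n}\sum_iy_i^2$.

The points are $\gamma\eta$-separated. The multivariate Ingham inequality [21, Ch. 8] therefore gives a constant $A'$ such that $\int|Z|^2\asymp\nu^2$ over every ball of radius $A'/\eta$. Covering $\mathbb R^n$ by such balls and using (2), we get $|f|_j\le C_j\eta^{-j}\nu$. The case $j=0$ shows that $\nu\ge c$, since $\|f\|\ge\|g_0\|/2$. Using one ball centered at distance $2A'/\eta$ from the origin, we get

$$-\sum_iy_i\Delta f(x_i)=(2\pi)^{-n}\int|\xi|^2\hat\Phi(\ell\xi)|Z|^2d\xi\ge c\eta^{-2}e^{-C(\ell/\eta)^a}\nu^2.\tag{18}$$

Apply (10) to $f-g_0$ with $j=n+4$ and $\delta=\eta h^{1/(2j)}$. For $|\alpha|\le2$ this gives

$$\Big(\eta^{n+2|\alpha|}\sum_iD^\alpha(f-g_0)(x_i)^2\Big)^{1/2}\le Ch^{1/4}\nu.\tag{19}$$

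Since $\Delta g_0$ is bounded, Cauchy–Schwarz bounds the left side of (18) by $C\eta^{-2}h^{1/4}\nu^2$. Hence $(\ell/\eta)^a\ge c_4\log(1/h)$, which forces $\eta=h$.

Finally, (3) gives $\lambda y_i=h^n(g-f)(x_i)$, so $\lambda\nu=\|g-f\|_X$. By (19) with $\alpha=0$, this is at most $Ch^{1/4}\nu$. □

## IX. Main Result

We can now combine the two preceding sections.

**Theorem 4.** *Let $\Phi$ satisfy (2), let $k>n/2$ be an integer, and let $\gamma>0$. There are positive constants $c,C,A,\epsilon_0,h_0$, depending only on $n,k,\gamma,\Phi$, such that the following holds. Let $X\subset[0,1]^n$ have fill distance $h\le h_0$ and separation at least $\gamma h$, and define $\rho$ and $\ell_*$ by (1).*

1) *If $\ell\ge A\ell_*$, then*
$$c\rho^k\le\mathcal E(X,\ell)\le C\rho^k.$$
*The lower bound holds for all $\ell\ge\epsilon_0\ell_*$.*

2) *If $\ell\le\epsilon_0\ell_*$, then $\mathcal E(X,\ell)\ge c(h\log(1/h))^k$.*

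*Consequently*

$$\inf_{\ell>0}\mathcal E(X,\ell)\asymp\Big(\frac{h\log(1/h)}{\log\log(1/h)}\Big)^k,$$

*and this order can be attained only with $\ell\asymp\ell_*$.*

*Proof.* The upper bound is Theorem 3. We prove part 2 next, since it fixes $\epsilon_0\le1$.

Take $g_0$ from Lemma 9, and note that $\|g_0\|_{\mathcal K}\le C$ because $\ell\le1$. If $(\ell/h)^a<c_4\log(1/h)$, then $g_0$ has error greater than $h^{1/2}$ for every $\lambda$, and we are done.

Otherwise let $q=\lceil c_5\log(1/h)\rceil$, where $c_5<1/10$ is so small that $hb_q\le(2c_5/c_4)^{1/a}\le c_1$. Since $\ell\le\ell_*$, we have $m_q=b_q$ and $t_q=q$, so level $q$ is admissible. Also

$$\tau_q=hq^{1+1/a}/\ell\ge c_5^{1+1/a}\epsilon_0^{-1}\log\log(1/h).$$

Choose $\epsilon_0$ so that $\tau_q\ge\max(1,k/c_2)\log\log(1/h)$. Lemma 8 gives a target $g=g_0+g_1$, bounded in $H^k$, whose error is at least $(h\log(1/h))^k$ for all $\lambda\le e^{-2q}$. Every larger $\lambda$ exceeds $h^{1/5}$, so by Lemma 9 its error exceeds $h^{1/2}$. This proves part 2.

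Now let $\ell\ge\epsilon_0\ell_*$. By (7) and (8) there is a constant $A_1\ge1$ such that $q=\lceil A_1Q\rceil$ satisfies $e^{c_2\tau_q}\ge Q^k$. We have $hm_q\le C\Lambda/Q$, which tends to zero with $h$, uniformly in $\ell$. So level $q$ is admissible. It also meets the conditions of Lemma 8, by (8) and $Q\le(\Lambda/h)^{1/2}$.

Take $g_*$ from Lemma 7 at level $q$. Apply Lemma 5 to it at level $A_2q$, with $A_2$ a large constant integer. This gives $g_0$ with

$$\|g_0\|_{H^k}\le C,\qquad \|g_0-g_*\|\le\tfrac12c_3m_q^{-k},\qquad \|g_0\|_{\mathcal K}\le e^{Gt_q},$$

where $G$ is a constant. Let $g=g_0+g_1$ be the target from Lemma 8. For $\lambda\le e^{-2t_q}$ its error is at least $(hQ)^k\ge\rho^k$. Since $\|g_1\|\le Ch^k\le\frac12c_3m_q^{-k}$, Lemma 7 shows that for all larger $\lambda$ its error is at least $c_3m_q^{-k}\ge c\rho^k$. This proves part 1.

The last statement follows because, by (8), $\rho\asymp hQ/\log Q$. The ratio $Q/\log(1/h)$ is bounded above and below when $\ell\asymp\ell_*$, and it tends to infinity when $\ell/\ell_*$ does and $h\to0$. □

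## X. Discussion

### A. Parameter Selection

For targets inside the RKHS, [1] shows that any $\lambda\le h^{2k}$ is good enough. Outside it, $\lambda$ must also be kept from being too small. For a fixed Gaussian, Theorem 3 uses $\log(1/\lambda)\asymp h^{-1/2}\log^{3/2}(1/h)$, which soon falls below machine precision. At $\ell=A\ell_*$ it uses a power of $h$. This optimal length-scale exceeds the value $h\sqrt{\log(1/h)}$ suggested by saturation alone, by a factor of order $\log(1/h)/\log\log(1/h)$.

For fixed $\ell$, the same exact order holds on the unit ball of $C^k(\mathcal X)$, the class considered in [1]. The upper bound is immediate. In the lower bound $g_0$ is already bounded in $C^k$, if we extend $g_*$ by zero in Lemma 5. Applying Lemma 8 with $k+n$ in place of $k$ makes $g_1$ bounded in $C^k$ too. The resulting factor $h^n$ is absorbed by enlarging $A_1$, because $\Lambda\asymp\log(1/h)$.

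### B. General Domains and Perturbed Data

If we give up the factor involving $\Lambda$, the upper bound extends to Lipschitz domains. The parameter $\lambda$ can then be fixed in advance, and the method is stable.

**Theorem 5.** *Let $\Omega\subset[0,1]^n$ be a Lipschitz domain, and let $X\subset\Omega$ have fill distance $h$ in $\Omega$ and separation at least $\gamma h$. Allow all constants to depend on $\Omega$. If $\ell\ge Ch\log^{1+1/a}(1/h)$, there is $\lambda=\lambda(h,\ell)$ such that, for all $g\in H^k(\Omega)$ and $z:X\to\mathbb R$,*

$$\|g-S_\lambda(g+z)\|_{L_2(\Omega)}\le C\min\{(h\ell^a)^{1/(1+a)},h^{1/2}\}^k\|g\|_{H^k(\Omega)}+C\|z\|_X.$$

*Proof.* The domain satisfies an interior cone condition, with some radius $R_0$. Choose finitely many unit vectors so that every such cone contains enough of them for the $k$th derivatives in those directions to determine all derivatives of order $k$.

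For each chosen direction, cut the maximal parallel segments in $\Omega$ of length at least $R_0$ into intervals of length $L\asymp q/m_q$. On each interval $I$, Taylor's formula and Lemma 3 give

$$\|v^{(k)}\|_{L_2(I)}\le C(q^2/L)^k\Big(\|v\|_{L_2(I)}+\frac{L^q}{q!}\|v^{(q)}\|_{L_2(I)}\Big).$$

Square, integrate over the lines and sum over the directions. If the constant in $L$ is small, Definition 1 yields

$$h^k|v|_{k,\Omega}\le C\tau_q^k\big(\|v\|_{L_2(\Omega)}+e^{-t_q}\|v\|_{\mathcal K}\big).$$

We also have the sampling inequality $\|v\|_{L_2(\Omega)}\le C(\|v\|_X+h^k|v|_{k,\Omega})$ of [22]. Let $q$ be the largest integer with $\tau_q\le c$, for $c$ small, and let $\lambda=e^{-2t_q}$. The two inequalities combine to

$$\|v\|_{L_2(\Omega)}\le C(\|v\|_X+\sqrt\lambda\|v\|_{\mathcal K}).\tag{20}$$

The assumption on $\ell$ gives $q\ge2k\log(1/h)$. Extend $g$ to the cube and take $f$ from Lemma 5. By minimality, as in (14), the right side of (20) for $v=f-S_\lambda(g+z)$ is at most $C(m_q^{-k}\|g\|_{H^k(\Omega)}+\|z\|_X)$. Finally, $1/m_q\asymp hq\asymp\min\{(h\ell^a)^{1/(1+a)},h^{1/2}\}$. □

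### C. Other Infinitely Smooth Kernels

Theorem 2 and Lemma 7 use nothing about the decay of $\hat\Phi$ beyond Definition 1. They therefore show that some loss occurs far outside the family (2).

**Theorem 6.** *Let $\mathcal K(x,y)=\Phi(x-y)$, where $\Phi\in C^\infty$ is not zero and $\hat\Phi$ is a non-negative, integrable, non-increasing function of $|\xi|$. There is a sequence $h_q\to0$ such that, for any quasi-uniform sets $X_q\subset[0,1]^n$ with fill distances in $[h_q/2,h_q]$,*

$$h_q^{-k}\inf_{\lambda\ge0}\ \sup_{\|g\|_{H^k}\le1}\|g-S_\lambda g\|\longrightarrow\infty.$$

*Proof.* Smoothness makes all moments of $\hat\Phi$ finite. By monotonicity, $r^{2q}\hat\Phi(r)$ is then bounded for every integer $q\ge k$. Choose $b$ where it is at least half of its supremum, and multiply the kernel by a constant so that $\hat\Phi(b)=1$. This only relabels $\lambda$. Now $(q,b)$ is a level with $C_*=2$.

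Put $h_q=q^{-1/2}/m$. For large $q$ the level is admissible and $\tau\ge q^{1/2}/2$. If $\lambda\ge e^{-2t}$, Lemma 7 gives a target with error at least $c_3m^{-k}=c_3q^{k/2}h_q^k$.

If $\lambda\le e^{-2t}$, take $u\in W$ from Theorem 2 with $\|u\|=h^ke^{2c_2\tau}$. Its bump interpolant $\tilde u$, as in Lemma 8, is bounded in $H^k$ and has error at least $h^k(e^{2c_2\tau}-C)$. □

## XI. Conclusions and Further Work

For finitely smooth targets at quasi-uniform points, the restriction of the classical theory to finitely smooth kernels reflects a real difference in performance. For the Gaussian, inverse multiquadric and Gevrey kernels we have determined that difference exactly, together with the order of the optimal length-scale and a rule for $\lambda$ that attains the rate.

Our two-sided bounds are for the $L_2$ error on a cube. The exact order in the uniform norm remains open. The lower bound uses a corner of the cube, and on smooth domains the answer may depend on how the points are arranged near the boundary. We have also allowed $\lambda$, but not $\ell$, to depend on the target.

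## References

[1] D. Young and D. Leith, "New convergence rates for function approximation using kernel methods."

[2] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[3] W. R. Madych and S. A. Nelson, "Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation," *J. Approx. Theory*, vol. 70, pp. 94–114, 1992.

[4] C. Rieger and B. Zwicknagl, "Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning," *Adv. Comput. Math.*, vol. 32, pp. 103–129, 2010.

[5] F. J. Narcowich, J. D. Ward, and H. Wendland, "Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions," *Constr. Approx.*, vol. 24, pp. 175–186, 2006.

[6] G. Wynne, F.-X. Briol, and M. Girolami, "Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness," *J. Mach. Learn. Res.*, vol. 22, 2021.

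[7] T. Hangelbroek, W. Madych, F. Narcowich, and J. D. Ward, "Cardinal interpolation with Gaussian kernels," *J. Fourier Anal. Appl.*, vol. 18, pp. 67–86, 2012.

[8] V. Maz'ya and G. Schmidt, *Approximate Approximations*. American Mathematical Society, 2007.

[9] B. Adcock, D. Huybrechs, and C. Piret, "Stable and accurate least squares radial basis function approximations on bounded domains," arXiv:2211.12598, 2022.

[10] T. Wenzel and G. Santin, "On the optimal shape parameter for kernel methods: Sharp direct and inverse statements," arXiv:2601.14070, 2026.

[11] M. Eberts and I. Steinwart, "Optimal regression rates for SVMs using Gaussian kernels," *Electron. J. Stat.*, vol. 7, pp. 1–42, 2013.

[12] H. Lin and M. Reimherr, "Fixed-Gaussian spectral algorithms: Minimax optimal rates for misspecified learning and transfer," arXiv:2501.10870, 2025.

[13] Y. Hou and Y. Li, "Kernel ridge regression over Hölder classes: Function and derivative losses," arXiv:2607.26065, 2026.

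[14] T. Karvonen and C. J. Oates, "Why not to use the Gaussian kernel," arXiv:2608.26974, 2026.

[15] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, vol. 23, pp. 970–983, 1992.

[16] R. B. Platte, L. N. Trefethen, and A. B. J. Kuijlaars, "Impossibility of fast stable approximation of analytic functions from equispaced samples," *SIAM Review*, vol. 53, pp. 308–318, 2011.

[17] R. B. Platte, "How fast do radial basis function interpolants of analytic functions converge?" *IMA J. Numer. Anal.*, vol. 31, pp. 1578–1597, 2011.

[18] B. Adcock and A. Shadrin, "Fast and stable approximation of analytic functions from equispaced samples via polynomial frames," arXiv:2110.03755, 2021.

[19] A. N. Tikhonov and V. B. Glasko, "Use of the regularization method in non-linear problems," *USSR Comput. Math. Math. Phys.*, vol. 5, pp. 93–107, 1965.

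[20] J. Breuer, Y. Last, and B. Simon, "The Nevai condition," *Constr. Approx.*, vol. 32, pp. 221–254, 2010.

[21] V. Komornik and P. Loreti, *Fourier Series in Control Theory*. Springer, 2005.

[22] R. Arcangéli, M. C. López de Silanes, and J. J. Torrens, "An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing," *Numer. Math.*, vol. 107, pp. 181–211, 2007.
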